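# A First-Moment Proof of the Error Bounds for the Rank Matrix Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rank matrix lasso of Cui, Shi, Zhong and Zou (2023) estimates a nearly low-rank matrix using the Wilcoxon loss, a nuclear-norm penalty and a simulated tuning parameter. Their main theorem is a general error bound, which they specialize to matrix regression, multivariate regression and matrix completion. We give a short, self-contained proof of the general bound and of all three specializations, under the original assumptions and with the original probability guarantees. When a multiple of the penalty is subtracted inside the supremum of the empirical process, the supremum is nonnegative and its mean is so small that Markov's inequality suffices. This replaces peeling, concentration of suprema and the Ledoux–Talagrand comparison theorem. The same mean controls the simulated tuning parameter.

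**Keywords:** heavy-tailed error, nuclear norm, rank regression, symmetrization, pivotal tuning

## 1. Introduction

A basic problem in high-dimensional statistics is to recover a nearly low-rank matrix $A_0\in\mathbb R^{m_1\times m_2}$ from noisy linear measurements

$$y_{ik}=\langle H_{ik},A_0\rangle+\varepsilon_{ik},\qquad 1\le i\le n,\quad 1\le k\le p. \tag{1}$$

Negahban and Wainwright (2011) analyzed nuclear-norm penalized least squares under light-tailed errors. For sparse vectors, Wang et al. (2020) showed that the Wilcoxon loss tolerates heavy tails and lets the penalty level be simulated. Cui et al. (2023), hereafter CSZZ, combined these ideas. Their Theorem 1 bounds the error when a uniform deviation inequality and a curvature inequality hold. Their Theorems 6, 14 and 18 turn this into explicit rates for three models. The proofs occupy six appendices.

Several ways to shorten such proofs are known. Convexity lets one work at a single radius instead of peeling (van de Geer, 2008), and Wang et al. (2020) and Lin et al. (2025) use this for rank regression with vector parameters. The closest general theory is that of Alquier et al. (2019) for Lipschitz losses, from which Chinot et al. (2020) removed the peeling step. That theory still rests on deviation inequalities for suprema of empirical processes. It also concerns sums of independent losses with a prescribed penalty level, so it does not contain the theorems of CSZZ.

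We prove the four theorems by a more elementary route, with three simplifications.

**(1)** For the empirical process, CSZZ use exponential symmetrization, the comparison theorem of Ledoux and Talagrand (1991), the bounded difference inequality and peeling. We bound one expectation from first principles and apply Markov's inequality.

**(2)** For the tuning parameter, CSZZ prove a conditional tail bound in each model, followed by a concentration bound for its random variance proxy. We use one three-line argument for all the models.

**(3)** For the curvature, CSZZ extend a local quadratic bound to a global one and then separate small errors from large ones. We need the bound on one sphere only.

The ingredients have earlier sources. The deterministic step condenses the decomposability argument of Negahban and Wainwright (2011), combined with the localization just mentioned, and we claim no new idea in it. Averaging over matchings is due to Hoeffding (1963). The term-by-term contraction argument is that of Meir and Zhang (2003); see also Maurer (2016). Suprema with a negative quadratic offset were studied by Liang et al. (2015). The cubic lower bound on the risk follows Belloni and Chernozhukov (2011). Our contribution is Lemma 14 and its use. With the penalty as the offset, these elementary comparisons of expectations already give the full high-probability results.

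Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix. Beyond elementary inequalities, they quote only the standard net bound for the operator norm and the Golden–Thompson inequality.

**Notations.** The nuclear, Frobenius, operator and entrywise maximum norms are $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$. Put $m=\min(m_1,m_2)$ and $d=m_1+m_2$. We assume $n\ge2$, so that $N=\lfloor n/2\rfloor\ge n/3$. The average over ordered pairs is $\mathbb U\,h_{ij}=\{n(n-1)\}^{-1}\sum_{i\ne j}h_{ij}$. A random sign is uniform on $\{-1,1\}$. Finally, $\|Y\|_{\psi_2}=\inf\{K>0:\mathbb Ee^{Y^2/K^2}\le2\}$.

## 2. Methodology

This section recalls the models, the estimator and the tuning rule of CSZZ.

### 2.1 Model

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $A_0$. Throughout, $A_0$ lies in a convex set $\mathcal S$ and satisfies $\sum_j\sigma_j^q\le R_q$ for some $q\in[0,1]$ and $R_q>0$, where $0^0=0$. In each example the $n$ observations are i.i.d. The original errors have densities and are independent of one another and of the covariates.

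**Example 1 (Matrix regression)** Here $p=1$ and $H_{i1}=X_i$ is a random matrix.

**Example 2 (Multivariate regression)** Here $p=m_1$ and $H_{ik}=e_kx_i^\top$, where $x_i\in\mathbb R^{m_2}$.

**Example 3 (Matrix completion)** One observes $y_i=\langle X_i,A_0\rangle+\varepsilon_i$, where $X_i$ is a random matrix of the form $e_je_k^\top$. Each observation is multiplied by an independent random sign $a_i$. This gives (1) with $p=1$, $H_{i1}=a_iX_i$ and $\varepsilon_{i1}=a_i\varepsilon_i$.

### 2.2 The Rank Matrix Lasso

In pairwise form, the loss and the estimator are

$$Q_n(A)=\mathbb U\sum_{k}\big|y_{ik}-y_{jk}-\langle H_{ik}-H_{jk},A\rangle\big|,\qquad \widehat A\in\arg\min_{A\in\mathcal S}\{Q_n(A)+\lambda\|A\|_1\}.$$

For $\lambda>0$, any minimizer may be taken. In the degenerate case $\lambda=0$, we take one of least nuclear norm. Some rule is needed there, because $Q_n$ could be constant. Write

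$$\widehat\Delta=\widehat A-A_0,\qquad \mathcal E_n(\Delta)=Q_n(A_0+\Delta)-Q_n(A_0),\qquad \mathcal E(\Delta)=\mathbb E\,\mathcal E_n(\Delta).$$

CSZZ denote $\mathcal E(\Delta)$ by $Q(A_0+\Delta)-Q(A_0)$. It is finite for integrable covariates, even if the errors have no mean.

### 2.3 The Tuning Parameter

The gradient at the truth is $\nabla Q_n(A_0)=-\mathbb U\sum_k\operatorname{sign}(\varepsilon_{ik}-\varepsilon_{jk})(H_{ik}-H_{jk})$. Let $\omega_{ik}$ be independent uniform variables on $[0,1]$, independent of the data, and set

$$S_n=\Big\|\mathbb U\sum_k\operatorname{sign}(\omega_{ik}-\omega_{jk})(H_{ik}-H_{jk})\Big\|_{\rm op}.$$

For $\alpha_0\in(0,1)$, let $\lambda^*$ be twice the $(1-\alpha_0)$-quantile of $S_n$ given $H=(H_{ik})$. In Examples 1 and 2, $S_n$ and $\|\nabla Q_n(A_0)\|_{\rm op}$ have the same conditional law. In those examples, therefore, $\lambda=\lambda^*$ satisfies

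$$\lambda\ge2\|\nabla Q_n(A_0)\|_{\rm op} \tag{2}$$

with probability at least $1-\alpha_0$.

## 3. Non-asymptotic Properties

Fix a singular value decomposition of $A_0$. For $0\le r\le m$, let $P_r$ and $\widetilde P_r$ project onto the spans of the first $r$ left and right singular vectors. Put

$$\Delta''=(I-P_r)\Delta(I-\widetilde P_r),\qquad \Delta'=\Delta-\Delta'',\qquad T_r=\sum_{j>r}\sigma_j,$$

$$\mathcal C=\{\Delta\in\mathcal S-A_0:\ \|\Delta''\|_1\le3\|\Delta'\|_1+4T_r\ \text{ for every } r\}.$$

The restricted set of CSZZ uses a single value of $r$. It contains $\mathcal C$, so their conditions imply ours.

**Theorem 1** *Assume (2). Let $\lambda_\varepsilon,\widetilde\lambda\ge0$ and $\kappa>0$, and put $\Lambda=\lambda+\lambda_\varepsilon$. Let $\Delta$ be any point of the segment from $0$ to $\widehat\Delta$.*

*(a) We have $\Delta\in\mathcal C$ and $\mathcal E_n(\Delta)\le\lambda\|\Delta\|_1$. For every $r$, $\|\Delta\|_1\le4\sqrt{2r}\|\Delta\|_F+4T_r$.*

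*(b) If $\kappa\|\Delta\|_F^2\le\mathcal E_n(\Delta)+\lambda_\varepsilon\|\Delta\|_1+\widetilde\lambda$, then $\|\Delta\|_F^2\le32R_q(\Lambda/\kappa)^{2-q}+2\widetilde\lambda/\kappa$.*

*(c) If $|\mathcal E_n-\mathcal E|\le\lambda_\varepsilon\|\cdot\|_1+\widetilde\lambda$ on $\mathcal S-A_0$, then for every $r$,*

$$\mathcal E(\widehat\Delta)\le\max\big\{12\sqrt{2r}\,\Lambda\|\widehat\Delta\|_F,\ 12\Lambda T_r,\ 3\widetilde\lambda\big\}.$$

*If also $\mathcal E\ge\kappa\|\cdot\|_F^2$ on $\mathcal C$, then*

$$\|\widehat\Delta\|_F\le\max\Big\{10\sqrt{R_q}\,(\Lambda/\kappa)^{1-q/2},\ \sqrt{3\widetilde\lambda/\kappa}\Big\}.$$

Part (c) is Theorem 1 of CSZZ, with 10 in place of 24. Part (b) needs only a one-sided inequality at one point, which gives the following criterion.

**Corollary 2** *Assume (2). For $t,\kappa>0$, define*

$$\tau=12t/\kappa,\qquad \rho^2=33R_q\tau^{2-q}. \tag{3}$$

*(a) We have $\|\widehat\Delta\|_F<\rho$ provided that $\lambda\le4t$ and*

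$$\mathcal E_n(\Delta)\ge\kappa\rho^2-8t\|\Delta\|_1\quad\text{for all }\Delta\in\mathcal C\text{ with }\|\Delta\|_F=\rho. \tag{4}$$

*(b) If $\sigma_1\le\tau$, then $\tau\|\widehat\Delta\|_F\le\rho^2$.*

### 3.1 Matrix Regression

The next two conditions restate Assumptions 2–4 of CSZZ. All constants in them are positive.

**Assumption 3** *For each $k$, the density $f_k$ of $\varepsilon_{1k}-\varepsilon_{2k}$ satisfies $f_k(0)\ge b_1$ and $|f_k'|\le b_2$.*

**Assumption 4** *Let $\nu(\Delta)^2=\operatorname{Var}\langle X_1,\Delta\rangle$. For all $\Delta$,*

$$\|\langle X_1,\Delta\rangle\|_{\psi_2}\le\kappa_0\|\Delta\|_F,\qquad b_2b_4\,\mathbb E|\langle X_1-X_2,\Delta\rangle|^3\le3b_1\nu(\Delta)^3.$$

*For $\Delta\in\mathcal C$, $\nu(\Delta)^2\ge b_3\|\Delta\|_F^2$.*

**Theorem 5 (Theorem 6 of CSZZ)** *In Example 1, let Assumptions 3 and 4 hold and take $\lambda=\lambda^*$. There are an absolute constant $C$ and a constant $c=c(\kappa_0,b_1,b_3,b_4)$ such that, if $n>c\,dR_q^{2/(2-q)}$ and $d>\log(2/\alpha_0)$, then*

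$$\|\widehat A-A_0\|_F^2\le C\Big(\frac{\kappa_0}{b_1b_3}\Big)^{2-q}R_q\Big(\frac dn\Big)^{1-q/2}$$

*with probability at least $1-\alpha_0-2e^{-d}$.*

**Remark 6** The constant $c$ of CSZZ depends on the same four quantities, through their Lemma 22(c). Their proof also uses an entrywise bound on $\mathcal S$ and the side conditions $d\lesssim n<m_1m_2$. None of these is needed here.

### 3.2 Multivariate Regression

The following condition is implied by Assumptions 12 and 13 of CSZZ, the latter applied to matrices with one nonzero row.

**Assumption 7** *Let $J=\operatorname{Cov}(x_1)$. For all $w\in\mathbb R^{m_2}$,*

$$\|\langle x_1,w\rangle\|_{\psi_2}\le\kappa_0\|w\|_2,\qquad b_2b_4\,\mathbb E|\langle x_1-x_2,w\rangle|^3\le3b_1(w^\top Jw)^{3/2}.$$

*For $\Delta\in\mathcal C$, $\operatorname{tr}(\Delta J\Delta^\top)\ge b_3\|\Delta\|_F^2$.*

**Theorem 8 (Theorem 14 of CSZZ)** *Theorem 5 holds in Example 2, with Assumption 7 in place of Assumption 4.*

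**Remark 9** The proof of Lemma 24(a) in CSZZ gives each of the $m_1$ responses of an observation its own random sign. These responses share a covariate, so symmetrization does not apply directly. Appendix C avoids this difficulty by conditioning on the covariates first.

### 3.3 Matrix Completion

Let $m_1\ge m_2$ and $\mathcal S=\{A:\|A\|_\infty\le\eta\}$. The next two conditions restate Assumptions 15–17 of CSZZ.

**Assumption 10** *There are $L,\mu\ge1$ such that each row and each column is sampled with probability at most $L/m_2$, and each entry with probability at least $(\mu m_1m_2)^{-1}$.*

**Assumption 11** *The sum $\varepsilon_1+\varepsilon_2$ has median zero. The densities of $\varepsilon_1+\varepsilon_2$ and $\varepsilon_1-\varepsilon_2$ are at least $1/(2c_1^2)$ on $[-4\eta,4\eta]$.*

**Theorem 12 (Theorem 18 of CSZZ)** *In Example 3, let Assumptions 10 and 11 hold and take $\lambda=\lambda^*$. Let $\beta_0$ be the probability that (2) fails. There is an absolute constant $C$ such that, if $d\ge(3/\alpha_0)^{1/3}$, then*

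$$\|\widehat A-A_0\|_F^2\le CR_q\Big(c_1^2\mu m_1m_2\sqrt{\frac{L\log d}{nm_2}}\Big)^{2-q}$$

*with probability greater than $1-\beta_0-2d^{-2}$.*

**Remark 13** The bound of CSZZ is the maximum of this quantity and $Cc_1^2\eta\mu m_1m_2\sqrt{(\log d)/n}$. The second term comes from the bounded difference inequality and does not arise here. Alquier et al. (2019) obtained bounds without such a term for other Lipschitz losses.

## 4. Conclusion and Discussion

Both the empirical process and the simulated penalty are controlled by one number, the mean overshoot of the operator norm of a randomly signed sum of covariates. Each model then requires a standard estimate of that norm and a lower bound on the risk on one sphere.

We do not reprove the auxiliary lemmas of CSZZ on two-sided deviations over all of $\mathcal S$, since the rates do not require them. We also leave open their conjecture that $\beta_0$ is close to $\alpha_0$ in matrix completion with asymmetric errors.

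## Appendix A: Proof of Theorem 1 and Corollary 2

**Proof of Theorem 1.** (a) The objective is convex and is no larger at $\widehat A$ than at $A_0$, so the same holds at $A_0+\Delta$. Together with (2) and the convexity of $Q_n$, this gives

$$-\tfrac\lambda2\|\Delta\|_1\le\mathcal E_n(\Delta)\le\lambda(\|A_0\|_1-\|A_0+\Delta\|_1)\le\lambda\|\Delta\|_1.$$

Hence $\|A_0+\Delta\|_1-\|A_0\|_1\le\frac12\|\Delta\|_1$. This also holds if $\lambda=0$, since then $A_0$ is itself a minimizer and $\|\widehat A\|_1\le\|A_0\|_1$.

The matrices $P_rA_0$ and $\Delta''$ have orthogonal row spaces and orthogonal column spaces, so $\|P_rA_0+\Delta''\|_1=\|A_0\|_1-T_r+\|\Delta''\|_1$. By the triangle inequality,

$$\|\Delta''\|_1-\|\Delta'\|_1-2T_r\le\|A_0+\Delta\|_1-\|A_0\|_1\le\tfrac12(\|\Delta'\|_1+\|\Delta''\|_1).$$

Thus $\Delta\in\mathcal C$ and $\|\Delta\|_1\le4\|\Delta'\|_1+4T_r$. Finally, $\Delta'=P_r\Delta+(I-P_r)\Delta\widetilde P_r$ has rank at most $2r$ and is an orthogonal projection of $\Delta$. Therefore $\|\Delta'\|_1\le\sqrt{2r}\|\Delta\|_F$.

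(b) Put $x=\|\Delta\|_F$, $h=\Lambda/\kappa$ and $r=\#\{j:\sigma_j>h\}$. By (a),

$$x^2-\widetilde\lambda/\kappa\le4\sqrt{2r}\,hx+4hT_r\le\tfrac12x^2+16h(rh+T_r).$$

The claim follows because $rh+T_r=\sum_j\min(\sigma_j,h)\le R_qh^{1-q}$.

(c) By (a), $\mathcal E(\widehat\Delta)\le4\sqrt{2r}\Lambda\|\widehat\Delta\|_F+4\Lambda T_r+\widetilde\lambda$, which is at most three times the largest term. For the second bound, apply (b) at $\widehat\Delta$ and use $32a+2b\le\max(96a,3b)$. ∎

**Proof of Corollary 2.** (a) If $\|\widehat\Delta\|_F\ge\rho$, the segment contains a point of norm $\rho$, and this point lies in $\mathcal C$. Theorem 1(b) with $\lambda_\varepsilon=8t$ and $\widetilde\lambda=0$ gives $\rho^2\le32R_q\tau^{2-q}$, contradicting (3).

(b) Theorem 1(a) with $r=0$ gives $\|\widehat\Delta\|_F\le\|\widehat\Delta\|_1\le4\sum_j\sigma_j\le4R_q\tau^{1-q}$. ∎

## Appendix B: Proof of Theorem 5

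We begin with the lemma that serves all three models. Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$ and let $s_{ik}$ be random signs, all independent of one another and of everything else. Define

$$D_{ik}=H_{\pi(i)k}-H_{\pi(N+i)k},\qquad W=\frac1N\sum_{i\le N}\sum_ks_{ik}D_{ik},\qquad \delta(t)=\mathbb E\big(\|W\|_{\rm op}/t-1\big)_+.$$

**Lemma 14** *Let $(H_{ik})$ be any array of integrable random $m_1\times m_2$ matrices, and let $t,\rho>0$.*

*(a) $\mathbb P(\lambda^*>4t)\le\delta(t)/\alpha_0$.*

*(b) Suppose the $np$ pairs $(H_{ik},\varepsilon_{ik})$ are independent, though not necessarily identically distributed. Let $\phi(z,u)$ be continuous and 1-Lipschitz in $u$, with $\phi(z,0)=0$. Put*

$$V(\Delta)=\mathbb U\sum_k\phi\big(\varepsilon_{ik}-\varepsilon_{jk},\langle H_{ik}-H_{jk},\Delta\rangle\big).$$

*With probability at least $1-\sqrt m\,\delta(t)$, every $\Delta$ with $\|\Delta\|_F=\rho$ satisfies $V(\Delta)\ge\mathbb EV(\Delta)-4t\|\Delta\|_1$.*

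The choice $\phi(z,u)=|z-u|-|z|$ gives $V=\mathcal E_n$.

**Proof.** Both parts use the identity $\mathbb U\,h_{ij}=\mathbb E_\pi N^{-1}\sum_{i\le N}h_{\pi(i)\pi(N+i)}$.

(a) On disjoint pairs, the variables $\operatorname{sign}(\omega_{ik}-\omega_{jk})$ are independent random signs. The matrix defining $S_n$ is therefore a conditional expectation of a matrix distributed as $W$. By Jensen's inequality, $\mathbb P(S_n>2t)\le\mathbb E(S_n/t-1)_+\le\delta(t)$. If $\lambda^*>4t$, then $\mathbb P(S_n>2t\mid H)>\alpha_0$, so Markov's inequality gives (a).

(b) All suprema below are over the Frobenius ball of radius $\rho$. The ball contains $0$, so

$$Z=\sup_\Delta\{\mathbb EV(\Delta)-V(\Delta)-2t\|\Delta\|_1\}\ge0.$$

For $l=(i,k)$ with $i\le N$, let $F_l(\Delta)=N^{-1}\phi(\varepsilon_{\pi(i)k}-\varepsilon_{\pi(N+i)k},\langle D_l,\Delta\rangle)$. Define $F_l'$ in the same way from an independent copy of the data, with the same $\pi$. Then $\mathbb EV-V$ is the conditional expectation of $\sum_l(F_l'-F_l)$ given the data. Given $\pi$, all these functions are independent, so exchanging any $F_l$ with $F_l'$ preserves their joint law. Hence

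$$\mathbb EZ\le\mathbb E\sup_\Delta\Big\{\sum_ls_l(F_l'-F_l)(\Delta)-2t\|\Delta\|_1\Big\}\le2\,\mathbb E\sup_\Delta\Big\{\sum_ls_lF_l(\Delta)-t\|\Delta\|_1\Big\}.$$

Condition on everything except one sign $s_l$. Let $B$ collect the other terms in the last supremum, including the penalty. Then

$$2\,\mathbb E_{s_l}\sup_\Delta\{B(\Delta)+s_lF_l(\Delta)\}=\sup_{\Delta,\Gamma}\big\{B(\Delta)+B(\Gamma)+|F_l(\Delta)-F_l(\Gamma)|\big\},$$

where the absolute value may be inserted by symmetry in $\Delta$ and $\Gamma$. This identity holds for any bounded function in place of $F_l$. By the Lipschitz condition, its right side does not decrease when $F_l$ is replaced by $N^{-1}\langle D_l,\cdot\rangle$. Making this replacement for each $l$ in turn gives

$$\mathbb EZ\le2\,\mathbb E\sup_\Delta\{\langle W,\Delta\rangle-t\|\Delta\|_1\}\le2t\rho\sqrt m\,\delta(t).$$

The last step uses $\langle W,\Delta\rangle\le\|W\|_{\rm op}\|\Delta\|_1$ and $\|\Delta\|_1\le\sqrt m\,\rho$. By Markov's inequality, $Z\le2t\rho$ with probability at least $1-\sqrt m\,\delta(t)$. Since $\rho\le\|\Delta\|_1$ on the sphere, (b) follows. ∎

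**Proof of Theorem 5.** Take $t=60\kappa_0\sqrt{d/n}$ and $\kappa=b_1b_3$ in (3). Then $\rho^2$ is at most the asserted bound with $C=33\cdot720^2$. The sample size condition gives $\rho^2\le33\{720\kappa_0/(\kappa\sqrt c)\}^{2-q}$. We may therefore choose $c=c(\kappa_0,b_1,b_3,b_4)$ so that $\kappa_0\rho\le b_4$.

*Step 1: the size of $W$.* For $\gamma\ge1$ we have $(x-1)_+\le e^{\gamma(x-1)}$, and so

$$\delta(t)\le e^{-\gamma}\,\mathbb E\exp(\gamma\|W\|_{\rm op}/t). \tag{5}$$

There is a set of at most $9^d$ pairs of unit vectors $(u,v)$ such that every $m_1\times m_2$ matrix $M$ satisfies $\|M\|_{\rm op}\le2\max_{(u,v)}u^\top Mv$ (Vershynin, 2018, Corollary 4.2.13 and Section 4.4.1).

For such a pair, $Y=u^\top(X_1-X_2)v$ has $\|Y\|_{\psi_2}\le2\kappa_0$, so $\mathbb EY^{2j}\le j!(2\kappa_0)^{2j}$. Expanding in series and using $\binom{2j}{j}\ge2^j$ gives $\mathbb E\cosh(\theta Y)\le e^{2\theta^2\kappa_0^2}$. By independence,

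$$\mathbb E\exp(\theta N\,u^\top Wv)\le\exp(2N\theta^2\kappa_0^2). \tag{6}$$

At $\theta=\sqrt{d/n}/(2\kappa_0)$, summing over the pairs yields $\mathbb E\exp(\theta N\|W\|_{\rm op}/2)\le9^de^{d/4}\le e^{3d}$. Now (5) with $\gamma=\theta Nt/2\ge5d$ gives $\delta(t)\le e^{-2d}$.

*Step 2: curvature.* Let $\zeta$ have median zero and density $f$, and put $g(u)=\mathbb E(|\zeta-u|-|\zeta|)$. Then $g'(u)=2\mathbb P(\zeta\le u)-1=2\int_0^uf$, so

$$g(u)=2u^2\int_0^1(1-s)f(su)\,ds. \tag{7}$$

Under Assumption 3, $f(v)\ge b_1-b_2|v|$, and thus $g(u)\ge b_1u^2-b_2|u|^3/3$.

Let $\|\Delta\|_F=\rho$ and $U=\langle X_1-X_2,\Delta\rangle$. The $L_2$ norm is at most the $\psi_2$ norm, so $\nu=\nu(\Delta)\le\kappa_0\rho\le b_4$. By Assumption 4,

$$\mathcal E(\Delta)\ge\mathbb E\big(b_1U^2-b_2|U|^3/3\big)\ge2b_1\nu^2-b_1\nu^3/b_4\ge b_1\nu^2. \tag{8}$$

For $\Delta\in\mathcal C$, this is at least $\kappa\rho^2$.

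*Step 3: conclusion.* By Lemma 14 and Step 2, the conditions (2), $\lambda^*\le4t$ and (4) all hold outside an event of probability at most

$$\alpha_0+(\alpha_0^{-1}+\sqrt m)e^{-2d}\le\alpha_0+2e^{-d}.$$

Corollary 2(a) completes the proof. ∎

## Appendix C: Proof of Theorem 8

Keep $t,\kappa,\tau,\rho$ from the proof of Theorem 5, and enlarge $c$ so that also $\rho\le\kappa_0/\kappa$.

If $n<d$, then $\rho\le\tau$. By (3), this forces $R_q<\tau^q$ and hence $\sigma_1\le\tau$. Corollary 2(b) then gives $\|\widehat\Delta\|_F\le\rho$ whenever (2) holds. From now on, let $n\ge d$.

*Step 1: the size of $W$.* For unit vectors $u,v$, put $Y=\langle x_1-x_2,v\rangle$. The value of $\theta$ used above satisfies $2\theta^2\kappa_0^2\le1$. Averaging over the signs and applying Jensen's inequality gives

$$\mathbb E\exp\Big(\theta Y\sum_ks_{1k}u_k\Big)\le\mathbb Ee^{\theta^2Y^2/2}\le2^{2\theta^2\kappa_0^2}.$$

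So (6) holds at this $\theta$, and again $\delta(t)\le e^{-2d}$.

*Step 2: curvature.* Let $g_k$ be the function (7) for the density $f_k$, and define

$$\psi(u)=2u^2\int_0^1(1-s)(b_1-b_2s|u|)_+\,ds.$$

From the formula, $g_k(u)\ge\psi(u)\ge b_1u^2-b_2|u|^3/3$, and $\psi(hu)\ge h^2\psi(u)$ for $0\le h\le1$. Also $\psi'(u)=2\int_0^u(b_1-b_2|v|)_+\,dv$, so $|\psi'|\le|g_k'|\le1$.

Apply Lemma 14(b) to $\mathcal E_n$ conditionally on the covariates, and average the conditional failure probability. Outside an event of probability $\sqrt m\,\delta(t)$, every $\Delta$ with rows $\Delta_k$ and $\|\Delta\|_F=\rho$ satisfies

$$\mathcal E_n(\Delta)\ge\sum_k\mathbb U\,\psi(\langle x_i-x_j,\Delta_k\rangle)-4t\|\Delta\|_1.$$

Apply the lemma again with $p=1$, the $1\times m_2$ matrices $x_i^\top$, and $\phi(z,u)=\psi(u)$. The corresponding signed sum is the first row of $W$, whose norm is at most $\|W\|_{\rm op}$. Bound the mean as in (8), using Assumption 7. Outside an event of probability $\delta(t)$, we obtain

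$$\mathbb U\,\psi(\langle x_i-x_j,w\rangle)\ge b_1w^\top Jw-4t\rho\qquad\text{whenever }\|w\|_2=\rho.$$

*Step 3: conclusion.* Write $\Delta_k=h_kw_k$ with $\|w_k\|_2=\rho$, $h_k\ge0$ and $\sum_kh_k^2=1$. The last two displays give

$$\mathcal E_n(\Delta)\ge\sum_kh_k^2\big(b_1w_k^\top Jw_k-4t\rho\big)-4t\|\Delta\|_1\ge b_1\operatorname{tr}(\Delta J\Delta^\top)-8t\|\Delta\|_1.$$

This implies (4). Including the events where (2) or $\lambda^*\le4t$ fails, the total failure probability is at most $\alpha_0+(\alpha_0^{-1}+\sqrt m+1)e^{-2d}\le\alpha_0+2e^{-d}$. Corollary 2(a) completes the proof. ∎

## Appendix D: Proof of Theorem 12

Take $t=21\sqrt{L\log d/(nm_2)}$ and $\kappa=(c_1^2\mu m_1m_2)^{-1}$ in (3). Then $\rho^2$ is at most the asserted bound with $C=33\cdot252^2$. Put $\theta=\sqrt{m_2\log d/(nL)}$.

Suppose first that $\theta>1$, so that $t>1/m_2$. A density has total mass one, so Assumption 11 forces $c_1^2\ge4\eta$. Hence $\tau\ge4\eta m_1$, which bounds both $\sigma_1$ and $\|\widehat\Delta\|_F$ by the definition of $\mathcal S$. Corollary 2(b) gives $\|\widehat\Delta\|_F^2\le\tau\|\widehat\Delta\|_F\le\rho^2$ whenever (2) holds. From now on, let $\theta\le1$.

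*Step 1: the size of $W$.* We follow Ahlswede and Winter (2002). The matrix $NW$ is distributed as $\sum_{i\le2N}a_iX_i$. The operator norm of this sum is the largest eigenvalue of $\sum_{i\le2N}Y_i$, where

$$Y_i=a_i\begin{pmatrix}0&X_i\\X_i^\top&0\end{pmatrix}.$$

Each $Y_i^2$ is a diagonal projection, and the diagonal of $\mathbb EY_i^2$ lists the row and column sampling probabilities. Since $Y_i$ and $-Y_i$ have the same law,

$$\mathbb Ee^{\theta Y_i}=I+(\cosh\theta-1)\,\mathbb EY_i^2\preceq e^{\theta^2L/m_2}I.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$ (Bhatia, 1997, Section IX.3). Applying it to one summand at a time gives

$$\mathbb E\exp(\theta N\|W\|_{\rm op})\le\mathbb E\operatorname{tr}\exp\Big(\theta\sum_{i\le2N}Y_i\Big)\le d\,e^{n\theta^2L/m_2}=d^2.$$

Now (5) with $\gamma=\theta Nt\ge7\log d$ yields $\delta(t)\le d^{-5}$.

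*Step 2: curvature.* For $\Delta\in\mathcal S-A_0$, put $U_i=\langle X_i,\Delta\rangle$, so that $|U_1\pm U_2|\le4\eta$. According to the sign of $a_1a_2$, the pair $(1,2)$ contributes

$$|(\varepsilon_1\pm\varepsilon_2)-(U_1\pm U_2)|-|\varepsilon_1\pm\varepsilon_2|$$

to $\mathcal E_n(\Delta)$, each case having probability $1/2$. Both $\varepsilon_1+\varepsilon_2$ and $\varepsilon_1-\varepsilon_2$ have median zero. By (7) and Assumptions 10 and 11,

$$\mathcal E(\Delta)\ge\frac{\mathbb E(U_1+U_2)^2+\mathbb E(U_1-U_2)^2}{4c_1^2}=\frac{\mathbb EU_1^2}{c_1^2}\ge\kappa\|\Delta\|_F^2.$$

*Step 3: conclusion.* The pairs $(a_iX_i,a_i\varepsilon_i)$ are independent across $i$, so Lemma 14 applies. The conditions (2), $\lambda^*\le4t$ and (4) all hold outside an event of probability at most $\beta_0+(d^3/3+\sqrt m)d^{-5}<\beta_0+2d^{-2}$. Corollary 2(a) completes the proof. ∎
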